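# The mean consistency of thresholded wavelet density estimators: a transition at noise order 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $1\le p<2$, Geng and Wang proved the mean $L_p$-consistency of a linear wavelet deconvolution estimator after truncating it to a known interval that supports the density. We ask whether thresholding can replace this truncation. The noise is known and its characteristic function has no zeros. The threshold at level $j$ is of order $\lambda_n\sigma_j$, where $\sigma_j$ is nondecreasing and dominates the amplification caused by deconvolution. Under standard conditions on $\lambda_n$ and the levels, the thresholded Meyer estimator is mean $L_p$-consistent for every density in $L_p$ when $1<p\le2$. It is mean $L_1$-consistent for every density if and only if $\sum_{i\le j}2^{-i/2}\sigma_i=O(2^{-j/2}\sigma_j)$. With the usual thresholds for noise of order $\beta$, this means $\beta>1/2$. In particular, without noise, the usual hard and soft thresholding estimators diverge in $L_1$ along a subsequence for some bounded smooth density. For $\beta\le1/2$ and the usual finest level, finite entropy of $\lfloor X\rfloor$ is the weakest condition on the law of $\lfloor X\rfloor$ that guarantees consistency.

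**Keywords:** density estimation; wavelet thresholding; deconvolution; $L_1$ norm; universal consistency

## 1 Introduction

A density estimator $\hat f_n$ is *universally* mean $L_1$-consistent if $E\|\hat f_n-f\|_1\to0$ for every density $f$ on $\mathbb R$. This is the basic guarantee available when nothing is known about the smoothness or the tails of $f$.

In 2005, Chacón and Rodríguez-Casal [1] established universal $L_1$-consistency for the linear wavelet estimator without noise. In 2015, Geng and Wang [2] treated $L_p$ norms and observations $Y_i=X_i+\epsilon_i$, where the characteristic function of the noise satisfies $|\tilde g(t)|\gtrsim(1+t^2)^{-\beta/2}$. For noisy data and $1\le p<2$, their Theorem 4.2 assumes that $f$ is square integrable and supported in a known interval, and it sets the estimator to zero outside that interval. Devroye's earlier kernel estimator [3] is also truncated in space.

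Thresholding removes the small coefficients produced by isolated observations, and it needs no knowledge of the support. Can it take the place of the truncation?

Thresholded density estimators go back to Donoho *et al.* [4], and versions for deconvolution appear in [5–7]. These works give rates over smoothness classes. Ramírez and Vidakovic [8] proved $L_2$-consistency in a size-biased model, and unbounded supports are studied in [9, 10]. Minimax theory does not answer our question, because smoothness alone gives no uniform $L_1$-consistency on the line [11]. In approximation theory, thresholded expansions are known to converge almost everywhere [12], while greedy approximation by the normalized Haar system can fail in $L_1$ (see [13]). The closest work is that of Gogyan [14], who studied how to renormalize the Haar system so that greedy approximation converges in $L_1(0,1)$. The idea that the growth of the weights across levels is decisive comes from that line of work. To our knowledge, the universal $L_1$-consistency of thresholded estimators has not been determined, with or without noise.

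Consider the standard tuning: Meyer wavelets, a fixed coarsest level, thresholds of order $2^{j\beta}\sqrt{\log n/n}$, and a finest level with $2^{j_1(2\beta+1)}\sim n/\log n$. We obtain the following answer.

* If $\beta>1/2$, the estimator is universally mean $L_1$-consistent.
* If $0\le\beta\le1/2$, it is mean $L_1$-consistent whenever $\lfloor X\rfloor$ has finite entropy. Every law on $\mathbb Z$ with infinite entropy is the law of $\lfloor X\rfloor$ for some bounded $C^\infty$ density at which the $L_1$ error tends to infinity in probability along a subsequence.

Thus the standard estimator for Laplace noise is universally consistent, while the standard estimator for exact data is not. The second statement also covers the adaptive estimator of [4], with compactly supported wavelets and a growing coarsest level.

Section 2 defines the estimators and bounds the stochastic term. Section 3 proves consistency for general thresholds. Section 4 shows that its two conditions for $p=1$ are sharp.

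## 2 Wavelet basis and thresholded estimator

Let $Y_i=X_i+\epsilon_i$, $1\le i\le n$, where the $X_i$ are i.i.d. with density $f$, and the $\epsilon_i$ are i.i.d. and independent of the $X_i$. The function $\tilde g(t)=Ee^{-it\epsilon_1}$ is known and has no zeros. We write $\tilde h(t)=\int h(x)e^{-itx}dx$. The notation $x\lesssim y$ means $x\le Cy$ with $C$ independent of $n$, $f$ and the running indices, and $x\sim y$ means $x\lesssim y\lesssim x$.

Let $\varphi,\psi$ be the real scaling function and wavelet of an orthonormal multiresolution analysis. For the *Meyer pair* [15], $\tilde\varphi$ is even and $C^\infty$, equals $1$ on $[-2\pi/3,2\pi/3]$, vanishes for $|t|\ge4\pi/3$, and
$$\tilde\psi(t)=e^{-it/2}\,[\tilde\varphi(t+2\pi)+\tilde\varphi(t-2\pi)]\,\tilde\varphi(t/2).\tag{1}$$

**Definition 2.1** We work in either of two models, each with weights $(\sigma_j)_{j\ge0}$ and a coarsest level $j_0\ge0$.

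(i) *Classical model.* There is no noise and $\sigma_j\equiv1$. Either $\varphi,\psi$ is the Meyer pair, or both functions are bounded, compactly supported and right-continuous, as for the Haar and Daubechies wavelets. The level $j_0$ may depend on $n$.

(ii) *Additive noise model.* We use the Meyer pair and a fixed $j_0$. The sequence $(\sigma_j)$ is nondecreasing, does not depend on $n$, and satisfies
$$\sigma_j\gtrsim\sup\{|\tilde g(t)|^{-1}:|t|\le2^{j+3}\pi/3\}.$$

In both models $\varphi$ and $\psi$ decay faster than any power, and $\int\psi=0$. We use the $L_1$ normalization
$$a_{jk}(h)=\int h(x)\psi(2^jx-k)\,dx,\qquad\Psi_{jk}(x)=2^j\psi(2^jx-k).$$
Let $K_j$ be the operator with kernel $K_j(x,y)=2^j\sum_k\varphi(2^jx-k)\varphi(2^jy-k)$. The following facts are standard [16]. For $1\le p<\infty$, the $K_j$ are uniformly bounded on $L_p$ and $K_jh\to h$ in $L_p$. Moreover,
$$\int K_j(x,y)\,dx=1,\qquad K_{j+1}(\cdot,y)-K_j(\cdot,y)=\sum_k\psi(2^jy-k)\Psi_{jk}.\tag{2}$$
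By right-continuity, (2) holds for every $y$. Since $a_{jk}(K_jh)=0$,
$$\sum_k|a_{jk}(h)|\lesssim\|h-K_jh\|_1\lesssim\|h\|_1.\tag{3}$$
We also have, for $\tau>0$,
$$\sum_k\min\{|a_{jk}(h)|,\tau\}\lesssim\sum_{|Q|=2^{-j}}\Big(\tau\int_Q|h|\Big)^{1/2},\tag{4}$$
where $Q$ runs over dyadic intervals. This follows from $\min\{x,\tau\}\le\sqrt{x\tau}$, subadditivity of the square root, and $\sum_k\sup_{[k,k+1]}|\psi|^{1/2}<\infty$.

As in [2], put
$$(H_j\psi)(y)=\frac1{2\pi}\int e^{ity}\frac{\tilde\psi(t)}{\tilde g(-2^jt)}\,dt,\qquad\hat a_{jk}=\frac1n\sum_{i=1}^n(H_j\psi)(2^jY_i-k),$$
and define $H_j\varphi$ in the same way. Without noise, $H_j$ is the identity. Since $E(H_j\psi)(x+2^j\epsilon_1)=\psi(x)$, one has $E\hat a_{jk}=a_{jk}(f)$. Likewise, the linear estimator
$$\hat f_n^{\,\rm lin}(x)=\frac{2^{j_0}}n\sum_k\sum_{i=1}^n(H_{j_0}\varphi)(2^{j_0}Y_i-k)\,\varphi(2^{j_0}x-k)$$
has mean $K_{j_0}f$.

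A threshold $\lambda_n\sigma_j$ for the orthonormal coefficient $2^{j/2}\hat a_{jk}$ corresponds to the threshold
$$\tau_j=\lambda_n\sigma_j2^{-j/2}$$
for $\hat a_{jk}$.

**Definition 2.2** Fix $A\ge1$. A *thresholded estimator* is
$$\hat f_n=\hat f_n^{\,\rm lin}+\sum_{j=j_0}^{j_1}\sum_k\hat a^*_{jk}\Psi_{jk},\tag{5}$$
where the statistics $\hat a^*_{jk}$ satisfy $|\hat a^*_{jk}-\hat a_{jk}|\le A\tau_j$, and $\hat a^*_{jk}=0$ whenever $|\hat a_{jk}|\le\tau_j$.

This includes hard and soft thresholding at any thresholds in $[\tau_j,A\tau_j]$, random or not.

**Condition T** $\ n\lambda_n^2\to\infty$, $\ j_1-j_0\to\infty$, and $\ 2^{j_1/2}\sigma_{j_1}\lambda_n\lesssim1$.

We assume Condition T throughout. The standard tuning of Section 1 satisfies it. It implies $\lambda_n\to0$, and since $(\sigma_j)$ is nondecreasing,
$$2^j\tau_j\lesssim2^{-(j_1-j)/2}\quad(j\le j_1),\qquad\tau_i\le2^{(j-i)/2}\tau_j\quad(i\le j).\tag{6}$$

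**Definition 2.3** An array $b=(b_{jk})$ is *admissible* for $h\in L_1$ if $|b_{jk}-a_{jk}(h)|\le2A\tau_j$, and $b_{jk}=0$ whenever $|a_{jk}(h)|\le\tau_j/2$.

An admissible array satisfies
$$|a_{jk}(h)-b_{jk}|\le4A\min\{|a_{jk}(h)|,\tau_j\}.\tag{7}$$
For an array admissible for $f$ on the levels $j_0\le j\le j_1$, set
$$T_bf=K_{j_0}f+\sum_{j=j_0}^{j_1}\sum_kb_{jk}\Psi_{jk},\qquad R_bf=K_{j_1+1}f-T_bf=\sum_{j=j_0}^{j_1}\sum_k(a_{jk}(f)-b_{jk})\Psi_{jk}.$$

**Lemma 2.4** *For every density $f$ there are random arrays $b=b(n)$, admissible for $f$, such that $E\|\hat f_n-T_bf\|_p\to0$ for $1\le p\le2$.*

*Proof* Since $\|h\|_p\le\|h\|_1+\|h\|_2$, it suffices to treat $p=1,2$.

(i) *The thresholded part.* Write $a_{jk}=a_{jk}(f)$ and $Z_{jk}=\hat a_{jk}-a_{jk}$. Then
$$\sum_kEZ_{jk}^2\le\frac1n\sup_y\sum_k|(H_j\psi)(y-k)|^2\lesssim\frac{\sigma_j^2}n.\tag{8}$$
The last bound is clear without noise. With noise it follows from Parseval's identity, because the numbers $(H_j\psi)(y-k)$ are the Fourier coefficients of the $2\pi$-periodization of $e^{ity}\tilde\psi(t)/\tilde g(-2^jt)$, which is $O(\sigma_j)$.

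Put $b_{jk}=\hat a^*_{jk}$ if $|Z_{jk}|\le\tau_j/2$, and $b_{jk}=a_{jk}I\{|a_{jk}|>\tau_j/2\}$ otherwise. This array is admissible. The differences $e_{jk}=\hat a_{jk}^*-b_{jk}$ satisfy
$$|e_{jk}|\le4A|Z_{jk}|\,I\{|Z_{jk}|>\tau_j/2\}\le8AZ_{jk}^2/\tau_j.$$
By (6) and (8),
$$E\Big\|\sum_{j,k}e_{jk}\Psi_{jk}\Big\|_1\lesssim\sum_{j\le j_1}\frac{\sigma_j^2}{n\tau_j}=\sum_{j\le j_1}\frac{2^j\tau_j}{n\lambda_n^2}\lesssim\frac1{n\lambda_n^2},$$
$$E\Big\|\sum_{j,k}e_{jk}\Psi_{jk}\Big\|_2^2\lesssim\sum_{j\le j_1}\frac{2^j\sigma_j^2}n=\sum_{j\le j_1}\frac{(2^j\tau_j)^2}{n\lambda_n^2}\lesssim\frac1{n\lambda_n^2}.$$

(ii) *The linear part.* The argument for (8) gives $E\|\hat f_n^{\,\rm lin}-K_{j_0}f\|_2^2\lesssim2^{j_0}\sigma_{j_0}^2/n\to0$.

For $p=1$, let $H=H_{j_0}\varphi$. The sum $\sum_i\sup_{[i,i+1]}|H|$ is finite and independent of $n$. Without noise this holds because $H=\varphi$. With noise, $j_0$ is fixed and $H\in L_1$ by Wiener's local inversion lemma, since $\tilde\varphi$ has compact support and $\tilde g$ has no zeros. The claim then follows from $H=H*v$ for a suitable Schwartz function $v$.

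Let $\pi_i=P(2^{j_0}Y_1\in[i,i+1))$. Split $H(2^{j_0}Y_1-k)$ according to these events. The expected absolute deviation of the empirical mean of the $i$th piece is at most $\min\{2\pi_i,\sqrt{\pi_i/n}\}\sup_{[i-k,i-k+1]}|H|$. Hence, for every integer $R\ge1$,
$$E\|\hat f_n^{\,\rm lin}-K_{j_0}f\|_1\lesssim\sum_i\min\{\pi_i,\sqrt{\pi_i/n}\}\le P(|Y_1|\ge R)+\sqrt{2R\,2^{j_0}/n}.$$
Let $n\to\infty$ and then $R\to\infty$. $\square$

## 3 Mean consistency for $L_p$ norm

By Lemma 2.4, only the bias term $T_bf-f$ remains. Its behavior in $L_1$ depends on the following growth condition.

**Condition G** There is $M<\infty$ such that $\sum_{i=0}^j2^{-i/2}\sigma_i\le M\,2^{-j/2}\sigma_j$ for all $j\ge0$.

**Lemma 3.1** *Assume Condition* G. *If $0\le l\le j_1$ and $b$ is admissible for $v\in L_1$ on the levels $l\le j\le j_1$, then*
$$\Big\|\sum_{j=l}^{j_1}\sum_kb_{jk}\Psi_{jk}\Big\|_1\le C\|v\|_1,$$
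*where $C$ depends only on $A$, $M$ and the wavelet.*

*Proof* We use a stopping time of Calderón–Zygmund type. Let $d\mu=|v|\,dx$, $S=\sum_i\sup_{[i,i+1]}|\psi|$, and
$$u_j=\frac1{4SM}\sum_{i=0}^j\tau_i.$$
Condition G gives $\tau_j\lesssim u_j\le\tau_j/(4S)$ and $u_{j-1}\le\theta u_j$, where $\theta=1-1/M<1$.

For $l\le j\le j_1$, let $E_j$ be the union of the dyadic intervals $Q$ of length $2^{-j}$ with $\mu(Q)>u_j$. Since $u_j$ increases, $E_l\supset\dots\supset E_{j_1}$. Put $E_{j_1+1}=\emptyset$ and
$$c_{jk}=a_{jk}(vI_{E_j}).$$
By (2),
$$\sum_{j=l}^{j_1}\sum_kc_{jk}\Psi_{jk}=\sum_{j=l}^{j_1}(K_{j+1}-K_j)(vI_{E_j})=\sum_{i=l}^{j_1}(K_{i+1}-K_l)(vI_{E_i\setminus E_{i+1}}).$$
The sets $E_i\setminus E_{i+1}$ are disjoint, so this function has $L_1$ norm $\lesssim\|v\|_1$.

It remains to bound $\sum_{j,k}|b_{jk}-c_{jk}|$. Every dyadic interval of length $2^{-j}$ outside $E_j$ has mass at most $u_j$. Therefore $|a_{jk}(v)-c_{jk}|\le Su_j\le\tau_j/4$. It follows that $b_{jk}=0$ when $|c_{jk}|\le\tau_j/4$, and that $|b_{jk}-c_{jk}|\le3A\tau_j$ always. Thus
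$$|b_{jk}-c_{jk}|\lesssim\min\{|c_{jk}|,\tau_j\}.$$
Let $Q_j(y)$ be the dyadic interval of length $2^{-j}$ containing $y$. By (4),
$$\sum_{j,k}|b_{jk}-c_{jk}|\lesssim\sum_j\sum_{\substack{Q\subset E_j\\|Q|=2^{-j}}}\sqrt{u_j\mu(Q)}=\int\sum_{j:\,y\in E_j}\Big(\frac{u_j}{\mu(Q_j(y))}\Big)^{1/2}d\mu(y).$$
If $y\in E_i\setminus E_{i+1}$ and $j\le i$, then $\mu(Q_j(y))\ge\mu(Q_i(y))>u_i$. So the integrand is at most $\sum_{j\le i}\theta^{(i-j)/2}\lesssim1$. $\square$

For a density $f$, put $q_i=\int_i^{i+1}f$. The entropy of $\lfloor X_1\rfloor$ is
$$\mathcal H(q)=\sum_{i\in\mathbb Z}q_i\log(1/q_i).$$

**Theorem 3.2** *In either model, let $\hat f_n$ be given by* (5) *and let Condition* T *hold. Then $E\|\hat f_n-f\|_p\to0$ in each of the following cases:*

(i) *$1<p\le2$ and $f\in L_p$;*

(ii) *$p=1$, Condition* G *holds, and $f$ is any density;*

(iii) *$p=1$ and $\mathcal H(q)<\infty$.*

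*Proof* By Lemma 2.4, it suffices to prove that $\|T_bf-f\|_p\to0$ uniformly over admissible $b$. Since $K_{j_1+1}f\to f$, this is equivalent to the same statement for $\|R_bf\|_p$.

(i) The wavelets form an unconditional basis of $L_p$ for $1<p<\infty$, because the scaling function is bounded and rapidly decreasing [17]. By (7), each coefficient of $R_bf$ is at most $4A$ times the corresponding coefficient of $f$ in absolute value. Hence the terms outside a large fixed finite set have small $L_p$ norm, uniformly in $n$ and $b$. Each of the remaining coefficients is $O(\lambda_n)$ and tends to zero.

(ii) Fix $r\ge0$. Put $l=\max\{r,j_0\}$ and $v=f-K_lf$, so that $a_{jk}(v)=a_{jk}(f)$ for $j\ge l$. For large $n$,
$$T_bf-f=-v-\sum_{j_0\le j<r}\sum_k(a_{jk}(f)-b_{jk})\Psi_{jk}+\sum_{j=l}^{j_1}\sum_kb_{jk}\Psi_{jk}.$$
Lemma 3.1 and (7) give
$$\|T_bf-f\|_1\lesssim\sup_{i\ge r}\|f-K_if\|_1+\sum_{0\le j<r}\sum_k\min\{|a_{jk}(f)|,\tau_j\}.$$
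The last sum tends to zero by (3) and dominated convergence. Now let $r\to\infty$.

(iii) For $0\le l\le j_1-j_0$, put $D_{n,l}=\sum_k\min\{|a_{j_1-l,k}(f)|,\tau_{j_1-l}\}$. By (7), $\|R_bf\|_1\lesssim\sum_lD_{n,l}$. For fixed $l$, (3) gives
$$D_{n,l}\lesssim\|f-K_{j_1-l}f\|_1\to0.$$
Apply (3) and (4) to each $fI_{[i,i+1)}$, and use the Cauchy–Schwarz inequality and (6). With $j=j_1-l$, one gets
$$D_{n,l}\lesssim\sum_i\min\{q_i,(q_i2^j\tau_j)^{1/2}\}\lesssim\sum_i\min\{q_i,q_i^{1/2}2^{-l/4}\}.$$
The right side does not depend on $n$. Splitting at $l=2\log_2(1/q_i)$ shows that its sum over $l$ is $\lesssim1+\mathcal H(q)$. Dominated convergence completes the proof. $\square$

**Remark** Condition G holds for $\sigma_j=2^j\sup_{|t|\le2^{j+3}\pi/3}|\tilde g(t)|^{-1}$. So every noise whose characteristic function has no zeros admits a universally consistent thresholded estimator. For Gaussian or Cauchy noise, the factor $2^j$ is not needed. Case (iii) applies whenever $E\log(1+|X_1|)<\infty$, by Gibbs' inequality with weights proportional to $(1+|i|)^{-2}$.

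## 4 Divergence in $L_1$ norm

We first show that an isolated peak, whose mass is comparable to $\tau_j$, produces an error comparable to that mass at distance about $2^{-j}$ from the peak. We then arrange for the same mass to form such peaks at many levels.

For the Meyer wavelet, **$\psi(k)\ne0$ for infinitely many integers $k$.** Indeed, Poisson's formula gives
$$P(t):=\sum_k\psi(k)e^{-ikt}=\sum_k\tilde\psi(t+2\pi k).$$
All derivatives of $\tilde\varphi$ of positive order vanish at $\pm2\pi/3$ and $\pm4\pi/3$. By (1), $P(t)-e^{-it/2}$ therefore vanishes to infinite order at $4\pi/3$. If $P$ were a trigonometric polynomial, it would equal $e^{-it/2}$, which is not $2\pi$-periodic.

For the Meyer wavelet, fix $\rho$ with $\rho\max_k|\psi(k)|>2A$. For a compactly supported wavelet, take $\rho=1$. Let $m_j$ be the integer power of $2$ in $[\rho\tau_j,2\rho\tau_j)$; it depends on $n$.

**Definition 4.1** Let $B\ge3$ be an integer. A pair $(j,x_0)$ is a *$B$-peak* of the density $f$ if $j_0+B\le j\le j_1-B$, $x_0\in2^{B-j}\mathbb Z$, and the interval $I=[x_0,x_0+2^{-j-B})$ satisfies
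$$\int_If=m_j,\qquad\int_{\mathbb R\setminus I}\frac{f(x)}{(2^j|x-x_0|)^2}\,dx\le2^{-B}m_j.\tag{9}$$
Its *annulus* is $\{x:2^{-j-B}<|x-x_0|<2^{B-j}\}$.

**Lemma 4.2** *There is $B\ge3$ with the following property. For every $n$, every density $f$, every $b$ admissible for $f$, and every $B$-peak $(j,x_0)$ of $f$, the integral of $|R_bf|$ over the annulus is at least $m_j/B$.*

*Proof* Suppose that there is a counterexample for each $B\ge3$.

(i) *Rescaling.* Let $\nu_B$ be the image of $m_j^{-1}f\,dx$ under $y=2^j(x-x_0)$. For the wavelet with index $(j+l,\,k+2^{j+l}x_0)$, put
$$\alpha^B_{lk}=\frac{a(f)}{m_j}=\int\psi(2^ly-k)\,d\nu_B(y),\qquad r^B_{lk}=\frac{a(f)-b}{m_j},\qquad t^B_l=\frac{\tau_{j+l}}{m_j}.$$
Here $j_0\le j+l\le j_1$, and $k$ runs over a translate of $\mathbb Z$, which is $\mathbb Z$ itself when $l\ge-B$.

By (9), $\int(1+|y|)^{-2}d\nu_B\le2$. By (9) and right-continuity, $\alpha^B_{lk}\to\psi(-k)$ for fixed $l,k\in\mathbb Z$. Using (7), pass to a subsequence along which $r^B_{lk}\to r_{lk}$ and $t^B_l\to t_l\in[0,\infty]$ for all $l,k\in\mathbb Z$. Then $1/(2\rho)\le t_0\le1/\rho$, and
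$$|r_{lk}|\le4A|\psi(-k)|,\qquad|r_{lk}|\le2At_l,\qquad r_{lk}=\psi(-k)\ \text{ if }\ |\psi(-k)|<t_l/2.\tag{10}$$

(ii) *Passage to the limit.* Fix $\chi\in C_c^\infty(\mathbb R)$; constants in this step may depend on $\chi$. We have
$$\frac1{m_j}\int R_bf(x)\,\chi(2^j(x-x_0))\,dx=\sum_lS^B_l,\qquad S^B_l=\sum_kr^B_{lk}\langle\Psi_{lk},\chi\rangle.\tag{11}$$

For $l\le0$, (6) gives $|r^B_{lk}|\lesssim2^{-l/2}$, while $\sum_k|\langle\Psi_{lk},\chi\rangle|\lesssim2^l$. Thus $|S_l^B|\lesssim2^{l/2}$.

For $l>0$, the identity $\int\psi=0$ and the mean value theorem give
$$|\langle\Psi_{lk},\chi\rangle|\lesssim2^{-l}(1+2^{-l}|k|)^{-2}.$$
Since $|r^B_{lk}|\le4A|\alpha^B_{lk}|$ and $1+|y|\le(1+2^{-l}|k|)(1+|2^ly-k|)$, it follows that
$$|S^B_l|\lesssim2^{-l}\int\sum_k\frac{|\psi(2^ly-k)|}{(1+2^{-l}|k|)^2}\,d\nu_B(y)\lesssim2^{-l}\int\frac{d\nu_B(y)}{(1+|y|)^2}\lesssim2^{-l}.$$

For fixed $l$, we have $|r^B_{lk}|\le C_l(1+|k|)^2$ uniformly in $B$, and $\langle\Psi_{lk},\chi\rangle$ decays faster than any power of $k$. Dominated convergence, first in $k$ and then in $l$, shows that (11) converges to
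$$F(\chi)=\sum_{l,k\in\mathbb Z}r_{lk}\langle\Psi_{lk},\chi\rangle.$$
If $0\notin\operatorname{supp}\chi$, the left side of (11) has modulus at most $\|\chi\|_\infty/B$ for large $B$. Hence $F(\chi)=0$ for such $\chi$.

By (10), $\sum_k|r_{lk}|\lesssim1$. So, for every Schwartz function $\chi$, and now with a constant independent of $\chi$,
$$|F(\chi)|\lesssim\sum_l\min\{2^l\|\chi\|_1,2^{-l}\|\chi'\|_\infty\}\lesssim(\|\chi\|_1\|\chi'\|_\infty)^{1/2}.$$
Thus $F$ is a tempered distribution supported in $\{0\}$. The bound is invariant under dilations of $\chi$, which excludes derivatives of the Dirac mass. Therefore $F=c\,\delta_0$ for some $c$.

(iii) *The Meyer wavelet.* Taking $\chi=\psi(\cdot-k)$ and using orthogonality, we get $r_{0k}=c\,\psi(-k)$ for all $k$. Infinitely many $\psi(-k)$ are nonzero and they tend to zero, so some $k$ satisfies $0<|\psi(-k)|<t_0/2$. By (10), $c=1$. But then $\max_k|\psi(k)|\le2At_0\le2A/\rho$, contrary to the choice of $\rho$.

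(iv) *Compactly supported wavelets.* Here $\sigma_j\equiv1$, so $t_l=2^{-l/2}t_0$. By (10), there is $L$ such that $r_{lk}=\psi(-k)$ for all $l<-L$, and $\sum_{l\ge-L}\sum_k|r_{lk}|<\infty$. Since $\|K_l(\cdot,0)\|_\infty\to0$ as $l\to-\infty$, (2) yields
$$F=K_{-L}(\cdot,0)+\sum_{l\ge-L}\sum_kr_{lk}\Psi_{lk}.$$
This is an $L_1$ function with integral $1$, so it cannot be supported in $\{0\}$. $\square$

Fix this $B$. Levels $j(1)<\dots<j(L)$ in $[j_0+B,j_1-B]$ form a *chain* if consecutive levels differ by at least $4B+4$ and $m_{j(1)}\ge\dots\ge m_{j(L)}$.

**Lemma 4.3** *Take a chain of length $L$, an integer $N\ge1$ and a point $x_*\in2^{B+1-j(1)}\mathbb Z$. Put $J=[x_*,x_*+N2^{B+1-j(1)})$, and let $\Delta>0$ satisfy*
$$(2^{j(s)}\Delta)^{-2}\le2^{-B-1}m_{j(s)}\qquad(1\le s\le L).\tag{12}$$
*There is a $C^\infty$ function $u$, supported in $J$, with $0\le u\lesssim1$ and $\int u=Nm_{j(1)}$, that has the following property. If a density $f$ equals $u$ on the $\Delta$-neighborhood of $J$, then for every admissible $b$,*
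$$\int_{\operatorname{dist}(x,J)<2^{B-j(1)}}|R_bf(x)|\,dx\ge\frac LB\int u.$$

*Proof* The first generation consists of the points $x_*+i2^{B+1-j(1)}$, $0\le i<N$. For $s<L$, the ratio $N_s=m_{j(s)}/m_{j(s+1)}$ is a positive integer. Give each point $x$ of generation $s$ the children
$$x+i2^{B+1-j(s+1)},\qquad0\le i<N_s.$$
With $d=j(s+1)-j(s)\ge4B+4$, (6) gives $N_s\le2^{1+d/2}$. Hence
$$N_s2^{B+1-j(s+1)}\le2^{B+2-d/2-j(s)}\le2^{-B-j(s)}.\tag{13}$$

For $x$ in generation $s$, put
$$I(x)=[x,x+2^{-B-j(s)}),\qquad U(x)=\{y:|y-x|<2^{B-j(s)}\}.$$
The points of generation $s$ are distinct elements of $2^{B+1-j(s)}\mathbb Z$, so their intervals $U(x)$ are disjoint. By (13), each child $x'$ of $x$ satisfies $I(x')\subset I(x)$ and $U(x')\subset\{y:|y-x|<2^{-B-j(s)}\}$. Therefore the annuli of all the pairs $(j(s),x)$, over all generations, are disjoint.

For each $x$ in the last generation, place inside $I(x)$ a rescaled copy of a fixed smooth nonnegative bump, with mass $m_{j(L)}$. Let $u$ be the sum of these bumps. By (6), $u\lesssim2^{j(L)}\tau_{j(L)}\lesssim1$. For every $s$, the intervals $I(x)$ of generation $s$ cover the support of $u$, and each has mass $m_{j(s)}$.

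Fix $x$ in generation $s$. The other intervals of that generation contribute at most
$$m_{j(s)}\sum_{i\ne0}(2^B|i|)^{-2}\le4^{1-B}m_{j(s)}\le2^{-B-1}m_{j(s)}$$
to the second integral in (9). By (12), the rest of $f$ contributes at most $2^{-B-1}m_{j(s)}$. So $(j(s),x)$ is a $B$-peak of $f$. By Lemma 4.2, each of the $L$ generations contributes at least $B^{-1}\int u$. $\square$

We say that $\hat f_n$ *diverges at $f$* if $\|\hat f_n-f\|_1\to\infty$ in probability along a subsequence. This implies $\limsup_nE\|\hat f_n-f\|_1=\infty$. By Lemma 2.4 and $\|K_{j_1+1}f-f\|_1\to0$, a sufficient condition is
$$\limsup_{n\to\infty}\ \inf_{b\text{ admissible}}\|R_bf\|_1=\infty.\tag{14}$$

**Theorem 4.4** *In either model, suppose that Condition* T *holds and Condition* G *fails. Then there is a bounded $C^\infty$ density at which every estimator* (5) *with the given $A$, thresholds and levels diverges.*

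*Proof* We claim that, for each $L$ and all large $n$, there is a chain of length $L$, and that it can be chosen with $m_{j(1)}\to0$. In the classical model this is clear, since $m_j$ is nonincreasing, $m_j\lesssim\lambda_n$, and $j_1-j_0\to\infty$.

In the additive noise model, put $D=(4B+4)L$. The level $j_0$ is fixed, and $\sum_{i<j_0+B}\tau_i\lesssim\tau_{j_0+B}$. Since Condition G fails, there is $j$, independent of $n$, with $\sum_{i=j_0+B}^j\tau_i>D2^{D+1}\tau_j$. Thus
$$\sum_{i=j_0+B}^jm_i>D2^Dm_j.\tag{15}$$
Suppose that $(m_i)_{j_0+B\le i\le j}$ has no nonincreasing subsequence of length $D+1$. Then each value occurs at most $D$ times. The $m_i$ are powers of $2$, and (6) implies $m_{i+1}\ge m_i/2$. So no value is as large as $2^Dm_j$, because the descent from it to $m_j$ would pass through $D+1$ decreasing values. The sum in (15) is then at most $D2^Dm_j$, a contradiction.

Hence such a subsequence exists. Keeping every $(4B+4)$th term gives a chain of length $L$ once $j_1\ge j+B$. Its levels are at most $j$, so $m_{j(1)}\to0$. This proves the claim.

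Choose $n_1<n_2<\cdots$ so that, for $n=n_r$, there is a chain of length $4^r$ with $m_{j(1)}\le2^{-r-1}$. Choose $N$ with $Nm_{j(1)}\in[2^{-r-2},2^{-r-1}]$, and choose $\Delta_r\ge1$ satisfying (12). Place the intervals $J_r$ of Lemma 4.3 successively to the right of $[0,1]$, with each $J_r$ at distance more than $\Delta_r$ from $[0,1]$ and from all the others. Let $u_r$ be the corresponding functions.

Put $f=u_0+\sum_{r\ge1}u_r$, where $u_0$ is a smooth bump in $[0,1]$ carrying the remaining mass. This is a bounded $C^\infty$ density. For $n=n_r$ and every admissible $b$, Lemma 4.3 gives $\|R_bf\|_1\ge2^{r-2}/B$. So (14) holds. $\square$

**Corollary 4.5** *In either model, under Condition* T, *the estimator* (5) *is universally mean $L_1$-consistent if and only if Condition* G *holds. In particular:*

(i) *in the classical model, it is never universally mean $L_1$-consistent;*

(ii) *in the additive noise model with $|\tilde g(t)|\gtrsim(1+t^2)^{-\beta/2}$ and $\sigma_j=2^{j\beta}$, $\beta\ge0$, it is universally mean $L_1$-consistent if and only if $\beta>1/2$.*

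*Proof* Combine Theorems 3.2(ii) and 4.4. For $\sigma_j=2^{j\beta}$, Condition G reads $\sum_{i\le j}2^{i(\beta-1/2)}\lesssim2^{j(\beta-1/2)}$. $\square$

Next we show that the entropy condition in Theorem 3.2(iii) cannot be weakened for the usual finest level.

**Theorem 4.6** *In either model, let Condition* T *hold with $\sigma_j=2^{j\beta}$, $0\le\beta\le1/2$, and $2^{j_1(\beta+1/2)}\lambda_n\sim1$. Let $q$ be a probability distribution on $\mathbb Z$. Then the estimator* (5) *is mean $L_1$-consistent for all densities with $\int_i^{i+1}f=q_i$, $i\in\mathbb Z$, if and only if $\mathcal H(q)<\infty$. If $\mathcal H(q)=\infty$, it diverges at some bounded $C^\infty$ density of this class.*

*Proof* Sufficiency is Theorem 3.2(iii). Suppose that $\mathcal H(q)=\infty$. Under the present assumptions, $m_j$ is nonincreasing, $m_j\lesssim\lambda_n$, and
$$2^jm_j\sim2^{-(j_1-j)(\beta+1/2)}\ge2^{-(j_1-j)}\qquad(j\le j_1).\tag{16}$$

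For an index $i$ with $q_i>0$, put $l_i=\lfloor\frac12\log_2(1/q_i)\rfloor$. Consider the levels that start at $j(1)=j_1-l_i$, increase in steps of $4B+4$, and do not exceed $j_1-B$. Let $L_i$ be their number, which does not depend on $n$. Take $N=\lfloor q_i/m_{j(1)}\rfloor$ and $x_*=i+\frac14$. By (16), the interval $J_i=[x_*,x_*+N2^{B+1-j(1)})$ has length
$$|J_i|\le\frac{2^{B+1}q_i}{2^{j(1)}m_{j(1)}}\lesssim q_i2^{l_i}\le q_i^{1/2}.$$
Hence there is $q_*>0$, independent of $n$, such that $0<q_i\le q_*$ implies
$$J_i\subset[i+\tfrac14,i+\tfrac12),\qquad L_i\gtrsim\log(1/q_i).$$

For each such $i$, the following statements hold for all large $n$.

* We have $j(1)\ge j_0+B+3$. So the levels form a chain, $x_*\in2^{B+1-j(1)}\mathbb Z$, and $2^{B-j(1)}\le\frac18$.
* We have $m_{j(1)}\le q_i$. So $N\ge1$ and $q_i/2\le Nm_{j(1)}\le q_i$.
* Inequality (12) holds with $\Delta=\frac14$, since (16) gives $4^jm_j\gtrsim2^{j_1-2l_i}\to\infty$ along the chain.

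Only finitely many $q_i$ exceed $q_*$. We can therefore choose disjoint finite sets $F_r\subset\{i:0<q_i\le q_*\}$ with
$$\sum_{i\in F_r}q_i\log(1/q_i)\ge r.$$
Choose $n_1<n_2<\cdots$ so that the three statements above hold at $n=n_r$ for all $i\in F_r$.

For $i\in F_r$, place in $J_i$ the function supplied by Lemma 4.3 for $n=n_r$. In every cell $[i,i+1)$, $i\in\mathbb Z$, put the unused part of the mass $q_i$ into a multiple of a fixed smooth bump translated to $(i+\frac34,i+1)$. The sum is a bounded $C^\infty$ density $f$ with the prescribed masses.

Lemma 4.3 applies to each $i\in F_r$, and the regions of integration lie in different cells. Consequently, for $n=n_r$ and every admissible $b$,
$$\|R_bf\|_1\ge\sum_{i\in F_r}\frac{L_iq_i}{2B}\gtrsim r.$$
This proves (14). $\square$

**Remark** The adaptive estimator of [4] uses thresholds $K\sqrt{j/n}$ with $j_0\sim\log n$ and $2^{j_1}\sim n/\log n$. These thresholds lie between two constant multiples of $\sqrt{\log n/n}$, so Theorem 4.6 applies with $\beta=0$. For chi-squared noise with $d$ degrees of freedom, $\beta=d/2$. The estimator with the standard tuning is then universally $L_1$-consistent for $d\ge2$ and is not for $d=1$.

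**Remark** The noise enters Corollary 4.5 through the thresholds that it calls for. When $\beta\le1/2$, the Meyer estimator with fixed $j_0$ regains universal consistency if one uses the larger weights $\sigma_j=2^{j\beta'}$, $\beta'>1/2$, and lowers $j_1$ to satisfy Condition T. Our results do not cover block thresholding or the locally varying thresholds of [9, 10].
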